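\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
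\newcommand{\bOm}{\boldsymbol{\Omega}}

\title{Identifiability of Finite Mixtures of Hidden Truncation Distributions with Unknown Radial Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden truncation elliptical (HTE) distribution arises from an elliptical random vector when its unobserved part is conditioned to lie in a polyhedral cone. In dimension at least two, a necessary and sufficient condition is given for two finite mixtures of HTE distributions to coincide. Each component may have its own cone, its own number of hidden variables and its own unknown radial law, and neither densities nor moments are assumed. Identifiability is deduced for mixtures whose components differ in location or shape. The result is shown to fail in dimension one. For hidden truncation hyperbolic mixtures, all linear relations are determined, in dimension one as well. This corrects the identifiability result of Murray, Browne and McNicholas, and the sign restriction that makes it valid is found. Illustrations of non-uniqueness are provided.
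\end{abstract}

\section{Introduction}

In model-based clustering, each group in a $p$-dimensional data set is represented by one component of a finite mixture
\begin{equation}\label{eq:mix}
H=\sum_{g=1}^G\pi_gH_g,\qquad \pi_g>0,\qquad \sum_{g=1}^G\pi_g=1.
\end{equation}
The groups are a feature of the population only if $H$ determines its components. The study of this question goes back to \citet{teicher63}, and \citet{yakowitz68} show that it is a question about linear relations among the possible components. Identifiability is known for mixtures of elliptical distributions with generators in suitable parametric families \citep{holzmann06} and for mixtures of generalized hyperbolic distributions \citep{browne15}. For a different kernel, the multivariate logistic, \citet{shi26} classifies all linear relations among parameter derivatives.

Skewed components are often built by hidden truncation \citep[e.g.,][]{arellano05,lee16}, and less is known about them. Univariate skew-normal mixtures are studied by \citet{otiniano15} and \citet{ho15}. \citet{jain19} give sufficient conditions for two multivariate skew-normal components, one of which is known. \citet{oh26} allow an unknown scale mixing law, for one univariate skewed component and a known normal component. \citet{wang23} point out that even a single unified skew-elliptical distribution has more than one parameter vector. The broadest statement is Corollary~1 of \citet{murray17}, which asserts that finite mixtures of skew-normal, skew-$t$ and hidden truncation hyperbolic (HTH) distributions are identifiable. That statement cannot hold without a restriction, because averaging a skewed component with its mirror image can remove the skewness (Section~\ref{sec:hth}).

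Herein, the problem is solved exactly for a much larger class. The hyperbolic law is replaced by an arbitrary elliptical law, and the positive orthant is replaced by an arbitrary polyhedral cone, which allows correlated hidden variables. Both are unknown and may change from one component to another. The components need not have any symmetry. To each one we attach a polynomial in noncommuting symbols that records the faces of its cone. Theorem~\ref{thm:main} describes all linear relations in terms of these polynomials when $p\ge2$. It implies that components with different locations or shapes can never be confounded. To our knowledge, no such classification has been published for hidden truncation mixtures with unknown radial laws.

Background is given in Section~\ref{sec:back}, and the hidden truncation elliptical (HTE) distribution and its transforms are developed in Section~\ref{sec:hte}. The main theorem is then proved (Section~\ref{sec:mix}) and applied to HTH mixtures (Section~\ref{sec:hthmix}). Illustrations follow in Section~\ref{sec:ill}, and univariate HTH mixtures are treated in the appendix.

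\section{Background}\label{sec:back}

\subsection{Spherical Distributions}

A spherical vector $\bZ\in\R^n$ with $\Pr(\bZ=\zero)=0$ can be written as $R\bU$, where $R>0$ is independent of $\bU$ and $\bU$ is uniform on the unit sphere. Let $\nu$ be the law of the absolute value of one coordinate of $\bZ$. We call $\nu$ the \emph{radial parameter}. It is a probability measure on $(0,\infty)$, and it is unchanged on passing to a subvector.

For a finite signed measure $\nu$ on $(0,\infty)$, put $\hat\nu(s)=\int r^{2s}\nu(dr)$. This is a Fourier transform in $\log r$, so its values for $s\in i\R\setminus\{0\}$ determine $\nu$. If $\bN$ is standard normal in $\R^n$ and $N$ is one of its coordinates, then $\E|N|^{2s}=2^s\Gamma(s+1/2)/\sqrt\pi\ne0$ and
\begin{equation}\label{eq:radial}
\frac{\E R^{2s}}{\E\|\bN\|^{2s}}=\frac{\hat\nu(s)}{\E|N|^{2s}},\qquad s\in i\R.
\end{equation}
Thus $\nu$ and $n$ determine the law of $\bZ$.

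\subsection{The Hidden Truncation Hyperbolic Distribution}\label{sec:hth}

The HTH distribution of \citet{murray17} is the law of
\[
\bmu+\sqrt W\,\bigl(\bLam|\bN_0|+\bSig^{1/2}\bN_1\bigr).
\]
Here $\bSig$ is positive definite, $\bLam$ is $p\times q$, and $(\bN_0,\bN_1)$ is standard normal in $\R^q\times\R^p$. The variable $W$ is independent of $(\bN_0,\bN_1)$ and has generalized inverse Gaussian density proportional to $w^{\lambda-1}e^{-\omega(w+1/w)/2}$, with $\lambda\in\R$ and $\omega>0$. Those authors take $1\le q\le p$. Throughout, $\bOm=\bSig+\bLam\bLam^\top$.

Fix $(\bmu,\bOm,\lambda,\omega)$ and write $f_{\bLam}$ for the density. A half-normal variable with a fair random sign is normal, and can then be absorbed into $\bSig$. Hence
\begin{equation}\label{eq:reflect}
\tfrac12f_{[\ba_1,\ba_2,\dots,\ba_q]}+\tfrac12f_{[-\ba_1,\ba_2,\dots,\ba_q]}=f_{[\zero,\ba_2,\dots,\ba_q]}.
\end{equation}
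This is the classical identity $\Phi(x)+\Phi(-x)=1$ behind the construction of \citet{azzalini85}. It holds for every law of $W$, and it contradicts Corollary~1 of \citet{murray17} as stated. Their argument uses identifiability conditional on the hidden variable, but two mixtures may agree after that variable is integrated out without agreeing conditionally.

The following elementary fact will be needed.

\begin{prop}\label{prop:gig}
The functions $w^{\lambda}e^{-aw-\beta/w}$, for distinct $(\lambda,a,\beta)\in\R^3$, are linearly independent on $(0,\infty)$.
\end{prop}

\begin{proof}
A finite combination of the functions $w^\lambda e^{-\beta/w}$ has a convergent expansion in decreasing real powers of $w$. It is therefore either zero or asymptotic to a nonzero multiple of a power as $w\to\infty$. Hence, in any relation, the terms with a given $a$ sum to zero. Letting $w\to0$ then separates the values of $\beta$, and distinct powers are independent.
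\end{proof}

\section{The Hidden Truncation Elliptical Distribution}\label{sec:hte}

\subsection{Stochastic Representation}

\begin{defn}
Let $q\ge0$ and let $C\subseteq\R^q$ be a convex polyhedral cone with nonempty interior. Let $\bZ=(\bZ_0,\bZ_1)\in\R^q\times\R^p$ be spherical, with no atom at the origin and with radial parameter $\nu$. Let $\bSig$ be positive definite and let $\bLam$ be any $p\times q$ matrix. The conditional law of
\[
\bX=\bmu+\bLam\bZ_0+\bSig^{1/2}\bZ_1\qquad\text{given}\qquad \bZ_0\in C
\]
is denoted by $\mathrm{HTE}_p(\bmu,\bSig,\bLam,C,\nu)$.
\end{defn}

Replacing $(\bSig,\bLam,\bZ)$ by $(\bSig/c^2,\bLam/c,c\bZ)$, for $c>0$, leaves the law unchanged. The parameters are called \emph{normalized} if $\det\bOm=1$, and $\bOm$ is then the \emph{shape}.

\subsection{The Flag Polynomial}

Introduce noncommuting symbols $\xi_{\ba}$, $\ba\in\R^p$, subject only to $\xi_{-\ba}=-\xi_{\ba}$. In particular $\xi_{\zero}=0$, while $\xi_{2\ba}$ and $\xi_{\ba}$ are unrelated for $\ba\neq\zero$. Choose one vector from each nonzero pair $\pm\ba$. The products $\xi_{\ba_1}\cdots\xi_{\ba_m}$ of the chosen symbols, $m\ge0$, are called \emph{words}. They form a basis of the space of polynomials in the symbols.

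For a nonempty face $F$ of $C$, let $\phi_F$ be the standard normal density on the linear span of $F$, and let $\alpha(F)=\int_F\phi_F$ be the solid angle, with $\alpha(\{\zero\})=1$. Write $F'\lessdot F$ when $F'$ is a facet of $F$. In that case, $\bn_{FF'}$ is the inner unit normal to $F'$ in the span of $F$. Define
\begin{equation}\label{eq:flag}
P_{F,0}=\alpha(F),\qquad P_{F,m}=\sum_{F'\lessdot F}\xi_{\bLam\bn_{FF'}}\,P_{F',m-1}\quad(m\ge1).
\end{equation}

\begin{defn}
The \emph{flag polynomial} of $(\bLam,C)$ is $P=\sum_{m=0}^qP^{(m)}$, where $P^{(m)}=P_{C,m}/\alpha(C)$. Its constant term is $1$.
\end{defn}

Let $\Pi_F$ be the orthogonal projection onto the span of $F$, and put
\[
Q_F(\bt)=\bt^\top\bSig\bt+\|\Pi_F\bLam^\top\bt\|^2,\qquad \ell_{FF'}(\bt)=\bt^\top\bLam\bn_{FF'}.
\]
Every $Q_F$ is positive definite, $Q_C(\bt)=\bt^\top\bOm\bt$, and $Q_{F'}=Q_F-\ell_{FF'}^2$.

\subsection{Characteristic Function and Moments}

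Let $Q$ be a quadratic form and let $\ell_j(\bt)=\ba_j^\top\bt$ be such that $Q-\sum_j\ell_j^2$ is positive definite. For a continuous function $\psi=\psi(z)$ on $(0,\infty)$, define a function on $\R^p\setminus\{\zero\}$ by
\[
T(Q,\xi_{\ba_1}\cdots\xi_{\ba_m},\psi)=\ell_1\cdots\ell_m\int_{1>v_1>\dots>v_m>0}\psi\Bigl(Q-\sum_{j=1}^mv_j^2\ell_j^2\Bigr)dv_1\cdots dv_m,
\]
with $T(Q,1,\psi)=\psi(Q)$. This is odd in each $\ba_j$, so it extends linearly in the second argument. Write $T_{F,m}\psi=T(Q_F,P_{F,m},\psi)$, and let
\[
I_{F,m}=e^{Q_F/2}\,T_{F,m}e^{-z/2},
\]
which is smooth on all of $\R^p$. When $p=2$, let $V_Q=(\partial_1Q)\partial_2-(\partial_2Q)\partial_1$. This linear vector field is tangent to the level curves of $Q$.

Differential equations indexed by faces are familiar from the work of \citet{aomoto77} on Schl\"afli's function and of \citet{koyama13} on normal probabilities of polyhedra. The version needed here holds for every $\psi$.

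\begin{prop}\label{prop:rec}
For $m\ge1$,
\begin{equation}\label{eq:dI}
dI_{F,m}=\sum_{F'\lessdot F}I_{F',m-1}\,e^{\ell_{FF'}^2/2}\,d\ell_{FF'}.
\end{equation}
If $p=2$, then for every continuous $\psi$, in the sense of distributions on $\R^2\setminus\{\zero\}$,
\begin{equation}\label{eq:rec}
V_{Q_F}T_{F,m}\psi=\sum_{F'\lessdot F}(V_{Q_F}\ell_{FF'})\,T_{F',m-1}\psi,
\end{equation}
where the right side is zero for $m=0$.
\end{prop}

\begin{proof}
Let $\eta$ be the right side of \eqref{eq:dI}. By definition, $I_{F,m}(\bt)$ is the integral of $\eta$ along the segment from $\zero$ to $\bt$. It therefore suffices to show that $\eta$ is closed, which is clear for $m=1$. For $m\ge2$, induction gives
\[
d\eta=\sum_{F''\lessdot F'\lessdot F}I_{F'',m-2}\,e^{(Q_F-Q_{F''})/2}\,d\ell_{F'F''}\wedge d\ell_{FF'}.
\]
Each $F''$ lies in exactly two facets $F'$ of $F$. The two pairs $(\bn_{FF'},\bn_{F'F''})$ consist of the inner normal and the direction of the two edges of a plane angle. They are oppositely oriented orthonormal bases of the same plane, so the two terms cancel.

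For $\psi(z)=e^{-z/2}$, \eqref{eq:rec} follows from \eqref{eq:dI} and $V_{Q_F}Q_F=0$. Replacing $\bt$ by $c\bt$ gives it for $\psi(z)=e^{-c^2z/2}$, $c>0$. By the Stone--Weierstrass theorem, combinations of these functions approximate any continuous $\psi$ locally uniformly. The corresponding functions $T_{F,m}\psi$ converge locally uniformly away from the origin, so \eqref{eq:rec} passes to the limit.
\end{proof}

In the next result, $x_+^{2s}$ equals $x^{2s}$ for $x>0$ and zero otherwise. For imaginary $s$ it is bounded, so no moment condition is involved.

\begin{prop}\label{prop:trans}
Let $\bX\sim\mathrm{HTE}_p(\bmu,\bSig,\bLam,C,\nu)$, with $p\ge2$, and put $Q=Q_C$. There are continuous functions $\psi_0,\dots,\psi_q$ on $(0,\infty)$ such that, for $\bt\ne\zero$,
\begin{equation}\label{eq:cf}
\E e^{i\bt^\top\bX}=e^{i\bmu^\top\bt}\sum_{m=0}^qT(Q,P^{(m)},\psi_m)(\bt).
\end{equation}
Moreover, for $s\in i\R\setminus\{0\}$,
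\begin{equation}\label{eq:mellin}
\E\{\bt^\top(\bX-\bmu)\}_+^{2s}=\hat\nu(s)\sum_{m=0}^q\gamma_m(s)\,T(Q,P^{(m)},z^{s-m/2})(\bt),
\end{equation}
where $\gamma_m(s)\ne0$ depends only on $m$ and $s$.
\end{prop}

\begin{proof}
Take $\bmu=\zero$, and suppose first that $\bZ$ is standard normal. Put $\kappa=i/\sqrt{2\pi}$ and
\[
A_F(\bt)=e^{\|\Pi_F\bLam^\top\bt\|^2/2}\int_Fe^{i\bt^\top\bLam\bz}\phi_F(\bz)\,d\bz.
\]
The gradient of $\phi_F$ is $-\bz\phi_F$, and $\phi_F=(2\pi)^{-1/2}\phi_{F'}$ on a facet $F'$. The divergence theorem therefore gives
\[
dA_F=\kappa\sum_{F'\lessdot F}A_{F'}\,e^{\ell_{FF'}^2/2}\,d\ell_{FF'},\qquad A_F(\zero)=\alpha(F).
\]
By \eqref{eq:dI} and induction on $\dim F$, we have $A_F=\sum_m\kappa^mI_{F,m}$. Hence
\begin{equation}\label{eq:gauss}
\E e^{i\bt^\top\bX}=\sum_m\kappa^m\,T(Q,P^{(m)},e^{-z/2})(\bt).
\end{equation}
Replace $\bt$ by $r\bt$ and invert the Fourier transform in $r$. With $\phi$ the standard normal density, the density of $\bt^\top\bX$ at $x$ is
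\[
\sum_m(2\pi)^{-m/2}\,T\bigl(Q,P^{(m)},(-1)^mz^{-(m+1)/2}\phi^{(m)}(x/\sqrt z)\bigr)(\bt).
\]
Integrating against $x_+^{2s}$ gives \eqref{eq:mellin}, with
\[
\gamma_m(s)=\frac{(2\pi)^{-m/2}}{\E|N|^{2s}}\int_0^\infty x^{2s}(-1)^m\phi^{(m)}(x)\,dx.
\]
Integration by parts for large $\operatorname{Re}s$, followed by analytic continuation, evaluates the integral as
\[
2s(2s-1)\cdots(2s-m+1)\,2^{s-m/2-1}\pi^{-1/2}\,\Gamma\{s+(1-m)/2\}.
\]
This is nonzero for nonreal $s$.

Now let $\bZ=R\bU$ be arbitrary and put $n=p+q$. The event $\bZ_0\in C$ depends only on $\bU$. Thus $\bX$ has the law of $R\bY$, where $\bY$ is the bounded HTE vector built from $\bU$ and is independent of $R$. Formula \eqref{eq:mellin} follows from the normal case and \eqref{eq:radial}.

Comparing homogeneous terms in the power series \eqref{eq:gauss} shows that $\bY$ has characteristic function $\sum_mT(Q,P^{(m)},b_m)$, where
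\[
b_m(z)=\kappa^m\sum_{k\ge0}\frac{(-z/2)^k}{k!\,\E\|\bN\|^{m+2k}}.
\]
Since $\E\|\bN\|^j=2^{j/2}\Gamma\{(n+j)/2\}/\Gamma(n/2)$, the function $b_m(x^2)$ is a constant multiple of $x^{-\tau}J_\tau(x)$, where $J_\tau$ is the Bessel function of order $\tau=(n+m)/2-1$. The bound $J_\tau(x)=O(x^{-1/2})$ gives $x^mb_m(x^2)=O(x^{(m-n+1)/2})$ as $x\to\infty$. Because $m\le q<n$, the function $x^mb_m(x^2)$ is bounded on $(0,\infty)$. Consequently $|R^mb_m(R^2z)|\le\mathrm{const}\cdot z^{-m/2}$, and $\psi_m(z)=\E\{R^mb_m(R^2z)\}$ is continuous. Conditioning on $R$ and applying Fubini's theorem proves \eqref{eq:cf}.
\end{proof}

\subsection{Special Cases}\label{sec:special}

Simplicial cones give the nonsingular unified skew-elliptical distributions with zero truncation parameter \citep{arellano06,arellano10}. The orthant $C=\R_+^q$ gives the canonical fundamental skew-spherical distributions of \citet{arellano05}, in location-scale form. Taking also $\bZ=\sqrt W\bN$ gives the skew-normal, skew-$t$ and HTH distributions.

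For the orthant, let $\ba_1,\dots,\ba_q$ be the columns of $\bLam$. Then \eqref{eq:flag} gives
\[
P^{(m)}=2^m\sum_{j_1,\dots,j_m\ \mathrm{distinct}}\xi_{\ba_{j_1}}\cdots\xi_{\ba_{j_m}}.
\]
Introduce \emph{commuting} symbols $\chi_{\ba}$, with $\chi_{-\ba}=-\chi_{\ba}$, and put
\begin{equation}\label{eq:S}
S_{\bLam}=\prod_{j=1}^q(1+\chi_{\ba_j}).
\end{equation}
Consider the linear map that sends a monomial of degree $m$ to $2^m$ times the sum of its $m!$ orderings in the symbols $\xi$. It is injective and sends $S_{\bLam}$ to $P$. For orthants, therefore, the flag polynomials satisfy exactly the same linear relations as the products \eqref{eq:S}.

\section{A Finite Mixture of HTE Distributions}\label{sec:mix}

\subsection{Finite Mixture Identifiability}

\begin{defn}
A class of finite mixtures, each having distinct components, is \emph{identifiable} if any two members with the same distribution have the same components and mixing proportions, up to relabelling.
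\end{defn}

Two mixtures coincide when their difference vanishes, so the main result is stated for signed combinations. Write $\nu\otimes P$ for the polynomial obtained by multiplying each coefficient of $P$ by the measure $\nu$.

\begin{thm}\label{thm:main}
Let $p\ge2$. For $g=1,\dots,G$, let $H_g=\mathrm{HTE}_p(\bmu_g,\bSig_g,\bLam_g,C_g,\nu_g)$ have normalized parameters and flag polynomial $P_g$, and let $c_g\in\R$. The hidden dimensions may differ. Then $\sum_gc_gH_g=0$ if and only if, for every pair $(\bmu,\bOm)$,
\begin{equation}\label{eq:crit}
\sum_{g:\,(\bmu_g,\bOm_g)=(\bmu,\bOm)}c_g\,\nu_g\otimes P_g=0.
\end{equation}
\end{thm}

Condition \eqref{eq:crit} is a finite list of linear equations among the measures $\nu_g$, one for each word. Its consequence for clustering is as follows.

\begin{cor}\label{cor:hte}
Let $p\ge2$ and let \eqref{eq:mix} be a mixture of HTE distributions with normalized parameters.
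\begin{enumerate}
\item[(i)] $H$ determines the pairs $(\bmu,\bOm)$ that occur. For each pair, it determines the sum of $\pi_gH_g$ over the components having that pair.
\item[(ii)] Suppose the pairs $(\bmu_g,\bOm_g)$ are distinct. Then every representation of $H$ as a finite HTE mixture has at least $G$ components. One with exactly $G$ components has the same $\pi_g$, $H_g$, $\bmu_g$, $\bOm_g$, $\nu_g$ and $P_g$, up to relabelling.
\item[(iii)] If in (ii) both representations use orthants, they also have the same $\bSig_g$ and, up to order, the same nonzero columns of $\bLam_g$.
\end{enumerate}
In particular, the class of HTE mixtures with distinct pairs $(\bmu_g,\bOm_g)$ is identifiable.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, $H$ determines $\sum\pi_g\nu_g\otimes P_g$ for each pair, and this polynomial determines the corresponding sum $\sum\pi_gH_g$. Its constant term $\sum\pi_g\nu_g$ is nonzero exactly when the pair occurs. This gives (i) and (ii). For (iii), $P_g$ determines $S_{\bLam_g}$, whose factorization gives the nonzero columns with multiplicity. Finally, $\bSig_g=\bOm_g-\bLam_g\bLam_g^\top$.
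\end{proof}

The proof of Theorem~\ref{thm:main} is reduced to $p=2$ and has two steps. The characteristic function \eqref{eq:cf} is used to separate the locations. At a common location, the moments \eqref{eq:mellin} turn each unknown radial law into a scalar factor, and are used to separate the shapes and words.

\subsection{Separation of Locations}

Let $p=2$ and let $\K=\C(t_1,t_2)$. A \emph{module} is a $\K$-vector space with commuting operators $\partial_1,\partial_2$ that obey the Leibniz rule. Submodules, quotients and exterior powers are formed as usual for differential modules \citep{vanderput03}. For $\bmu\in\R^2$ and a positive definite form $Q$, put
\[
\nabla=V_Q-iV_Q(\bmu^\top\bt),\qquad D=t_1\partial_1+t_2\partial_2-i\bmu^\top\bt.
\]
A module has \emph{type} $(\bmu,Q)$ if it is spanned over $\K$ by vectors annihilated by $\nabla$.

The operators $\nabla$ and $D$ commute. Indeed, they arise from a linear vector field and the Euler field on replacing $\partial_j$ by $\partial_j-i\mu_j$. Each $\partial_j$ is a $\K$-combination of $1$, $\nabla$ and $D$. Hence, if $\nabla e=0$, the module generated by $e$ is the span of $e,De,D^2e,\dots$, and has type $(\bmu,Q)$.

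\begin{prop}\label{prop:type}
Submodules and quotients of a module of type $(\bmu,Q)$ have type $(\bmu,Q)$. If a nonzero module has both type $(\bmu,Q)$ and type $(\bmu^*,Q^*)$, then $\bmu=\bmu^*$.
\end{prop}

\begin{proof}
The claim for quotients is immediate. For submodules, fix a basis of the ambient module annihilated by $\nabla$. Any subspace is spanned by its nonzero vectors of minimal support in this basis. Take such a vector $e$ of a submodule, scaled so that one coordinate is $1$. Then $\nabla e$ lies in the submodule and has strictly smaller support, so $\nabla e=0$.

Now let a nonzero module have both types, and choose $e\ne0$ in it with $\nabla e=0$. If $e,De,\dots$ are linearly dependent, their span is a finite-dimensional submodule. Otherwise, their span modulo the submodule generated by $De$ is one-dimensional. By the first assertion, we may therefore assume that the module has finite dimension $r\ge1$.

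Let $\epsilon$ be the exterior product of a basis annihilated by $\nabla$, and write $\partial_j\epsilon=\eta_j\epsilon$. The rational form $\eta=\eta_1dt_1+\eta_2dt_2$ is closed, and $\eta(V_Q)=irV_Q(\bmu^\top\bt)$. Hence
\[
\eta=ir\,d(\bmu^\top\bt)+h\,dQ\qquad\text{for some }h\in\K,
\]
and closedness gives $V_Qh=0$. The flow of $V_Q$ is conjugate to the rotation group, so it contains the map $\iota(\bt)=-\bt$. Thus $h$ is even and $\eta-\iota^*\eta=2ir\,d(\bmu^\top\bt)$.

The second type gives, in the same way, an exterior product $\rho\epsilon$ with $\rho\in\K\setminus\{0\}$. Its form is $\eta+d\rho/\rho$. Subtracting the two identities, the rational function $\tilde\rho(\bt)=\rho(\bt)/\rho(-\bt)$ satisfies
\[
d\tilde\rho/\tilde\rho=2ir\,d\{(\bmu^*-\bmu)^\top\bt\}.
\]
The exponential of a nonzero linear form is not rational, so $\bmu^*=\bmu$.
\end{proof}

\begin{prop}\label{prop:loc}
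Let $H_1,\dots,H_G$ be bivariate HTE distributions with $\sum_gc_gH_g=0$. Then $\sum_{g:\,\bmu_g=\bmu}c_gH_g=0$ for every $\bmu$.
\end{prop}

\begin{proof}
Let $\mathcal E=\K\otimes_{\C[t_1,t_2]}\mathcal D'(\R^2\setminus\{\zero\})$. Its elements are fractions of a Schwartz distribution by a nonzero polynomial, and the quotient rule makes it a module. A distribution is zero in $\mathcal E$ exactly when some nonzero polynomial annihilates it. In particular, continuous functions embed in $\mathcal E$.

For each $g$ with $\bmu_g=\bmu$, form the finitely many functions $e^{i\bmu_g^\top\bt}\,T_{F,m}\psi$. Here $F$ is a face of $C_g$, $0\le m\le q_g$, and $\psi$ is any of the functions in \eqref{eq:cf} for $H_g$. List all of these in order of increasing $m$, and let $M_j\subseteq\mathcal E$ be the submodule generated by the first $j$ of them, with $M_0=0$. By \eqref{eq:rec}, $M_j/M_{j-1}$ is generated by a vector annihilated by the operator $\nabla$ for $(\bmu,Q_F)$. It therefore has type $(\bmu,Q_F)$. The components with $\bmu_g\ne\bmu$ give a second chain $M^*_k$, whose successive quotients have types with location different from $\bmu$.

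Let $\varphi$ be the Fourier transform of $\sum_{g:\,\bmu_g=\bmu}c_gH_g$, and suppose $\varphi\ne0$. By \eqref{eq:cf} and the assumed relation, the nonzero module $M$ generated by $\varphi$ lies in the last member of both chains. Take the least $j$ for which $M'=M\cap M_j\ne0$. Then $M'$ embeds in $M_j/M_{j-1}$. Next take the least $k$ for which $M''=M'\cap M^*_k\ne0$. Then $M''$ embeds in both $M_j/M_{j-1}$ and $M_k^*/M^*_{k-1}$. It has two types with different locations, contrary to Proposition~\ref{prop:type}.
\end{proof}

\subsection{Separation of Shapes and Words}

We continue with $p=2$ and restrict functions to the line $\bt=(1,x)$. They are regarded as germs of smooth complex functions at $x=+\infty$, and a prime on a function denotes $d/dx$. A positive definite form becomes a real quadratic with two nonreal roots. Nonproportional forms have no common root.

A \emph{term} is a function $\rho(x)\prod_QQ(x)^{e(Q)}$, where $\rho\in\C(x)$ is nonzero, $e(Q)\in\C$, and $Q$ runs over finitely many monic real quadratics without real roots. Its \emph{class} is the family of exponents $e(Q)$ modulo $\mathbb Z$. The class is well defined, as is seen from the residues of the logarithmic derivative. Terms are invertible, and the derivative of a term is zero or a term of the same class.

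A sum of terms of distinct classes is never zero. To see this, take a shortest vanishing sum, divide by one term and differentiate. The resulting sum is shorter, so every ratio was constant, which is impossible for distinct classes.

Let $\cR$ be the ring of finite sums of terms. Both $\cR$ and the complex vector space $\bar\cR=\cR/\cR'$ are direct sums over classes. Write $\bar r$ for the image of $r\in\cR$ in $\bar\cR$.

For a real linear form $\ell$ such that $\tilde Q=Q-\ell^2$ is positive definite, put
\[
u_s(Q,\ell)=\tfrac12(V_Q\ell)\,Q^{-s-1}\tilde Q^{\,s-1/2}\in\cR.
\]
This is odd in $\ell$.

\begin{prop}\label{prop:exact}
If $\ell\ne0$ and $s\notin\R$, then $\bar u_s(Q,\ell)\ne0$. For given $Q$ and $s$, the class of $u_s(Q,\ell)$ determines $\ell$ up to sign.
\end{prop}

\begin{proof}
The forms $Q$ and $\tilde Q$ are not proportional, so $Q\tilde Q$ has four simple roots. If $u_s(Q,\ell)$ has a primitive in $\cR$, it has one of the same class, say $\rho Q^{-s}\tilde Q^{s+1/2}$ with $\rho\in\C(x)$. Then
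\begin{equation}\label{eq:ode}
\rho'Q\tilde Q+\rho\{(s+\tfrac12)Q\tilde Q'-sQ'\tilde Q\}=\tfrac12V_Q\ell.
\end{equation}
The right side is a nonzero polynomial of degree at most one. Suppose $\rho$ has a pole of order $k\ge1$. Away from the roots of $Q\tilde Q$, this produces a pole of order $k+1$ on the left. At a root of $Q$ or of $\tilde Q$ it produces a pole of order $k$, because $-k-s\ne0$ and $-k+s+1/2\ne0$, respectively. Thus $\rho$ is a nonzero polynomial, of degree $j\ge0$ say. The coefficient of $x^{j+3}$ on the left of \eqref{eq:ode} is then a nonzero multiple of $j+2(s+1/2)-2s=j+1$. This is a contradiction.

The class determines $\tilde Q$ up to a positive factor, since $\tilde Q$ is the only quadratic whose exponent has imaginary part $\operatorname{Im}s$. If $Q-\ell^2=c(Q-\ell_*^2)$ with $c>0$, then $(1-c)Q=\ell^2-c\ell_*^2$. The right side is a product of real linear forms and so is not definite. Hence $c=1$ and $\ell_*=\pm\ell$.
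\end{proof}

Choose $\beta_j\in\cR$ whose images form a basis of $\bar\cR$. For finite sequences $v$ of indices, choose germs $L_v$ with $L_\emptyset=1$ and $L_{jv}'=\beta_jL_v$. These are iterated integrals in the sense of \citet{chen77}. Let $\cL_m$ be the $\cR$-span of the $L_v$ with length $|v|\le m$, and let $\cL_{-1}=0$. The next result is a version of Theorem~1 of \citet{deneufchatel11}. Their argument is repeated because $\cR$ is not a field.

\begin{prop}\label{prop:chen}
The $L_v$ are linearly independent over $\cR$. Hence the \emph{leading part}
\[
\sum_{|v|\le m}r_vL_v\ \longmapsto\ \sum_{|v|=m}r_v\otimes\bar\beta_{v_1}\otimes\dots\otimes\bar\beta_{v_m}
\]
is a well-defined linear map $\cL_m\to\cR\otimes_\C\bar\cR^{\otimes m}$ with kernel $\cL_{m-1}$. If $r\in\cR$ and $|v|=m$, every primitive of $rL_v$ lies in $\cL_{m+1}$ and has leading part $1\otimes\bar r\otimes\bar\beta_{v_1}\otimes\dots\otimes\bar\beta_{v_m}$.
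\end{prop}

\begin{proof}
Suppose there is a nontrivial relation $\sum r_vL_v=0$. Choose one whose greatest length $m$ is minimal; clearly $m\ge1$. Subject to this, minimize the total number of nonzero class components of the $r_v$ with $|v|=m$. After division, one of these components is $1$. Differentiation removes it, so by minimality all coefficients of the differentiated relation vanish:
\[
r_v'+\sum_jr_{jv}\beta_j=0\qquad\text{for all }v.
\]
For $|v|=m$, this says that $r_v$ is constant. For $|v|=m-1$, it then gives $\sum_jr_{jv}\bar\beta_j=0$. So all coefficients of length $m$ vanish, a contradiction.

For the last assertion, write $r=\sum_jc_j\beta_j+h'$ with $c_j\in\C$ and $h\in\cR$. Then
\[
rL_v=\Bigl(\sum_jc_jL_{jv}+hL_v\Bigr)'-hL_v'.
\]
Here $hL_v'\in\cL_{m-1}$, and its primitives lie in $\cL_m$ by induction on $m$.
\end{proof}

\begin{prop}\label{prop:shape}
Consider finitely many bivariate HTE distributions such that any two of the matrices $\bOm_g$ are equal or nonproportional, and put $Q_g(\bt)=\bt^\top\bOm_g\bt$. Let $s\in i\R\setminus\{0\}$ and $d_g\in\C$. If
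\begin{equation}\label{eq:shape}
\sum_g\sum_md_g\gamma_m(s)\,T(Q_g,P_g^{(m)},z^{s-m/2})=0,
\end{equation}
then $P_{\bOm}=\sum_{g:\,\bOm_g=\bOm}d_gP_g$ is zero for every $\bOm$.
\end{prop}

\begin{proof}
For a face $F$ of one of the cones and any nonreal $\sigma$, put
\[
B_{F,m}(\sigma)=Q_F^{-\sigma}\,T_{F,m}z^{\sigma-m/2}.
\]
This function is smooth away from the origin and positively homogeneous of degree zero. Any such function $B$ satisfies $V_QB=2QB'$ on the line $(1,x)$, by Euler's identity. Therefore \eqref{eq:rec} becomes
\begin{equation}\label{eq:B}
B_{F,m}(\sigma)'=\sum_{F'\lessdot F}u_\sigma(Q_F,\ell_{FF'})\,B_{F',m-1}(\sigma-\tfrac12),\qquad B_{F,0}(\sigma)=\alpha(F).
\end{equation}
With $\ell_j(\bt)=\ba_j^\top\bt$, define a linear map by
\[
\Theta_{\sigma,Q}(\xi_{\ba_1}\cdots\xi_{\ba_m})=\bigotimes_{j=1}^m\bar u_{\sigma-(j-1)/2}\bigl(Q-\ell_1^2-\dots-\ell_{j-1}^2,\ \ell_j\bigr).
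\]
By \eqref{eq:flag}, \eqref{eq:B}, Proposition~\ref{prop:chen} and induction on $m$, the function $B_{F,m}(\sigma)$ lies in $\cL_m$ and has leading part $1\otimes\Theta_{\sigma,Q_F}(P_{F,m})$. It follows that $T(Q_g,P_g^{(m)},z^{s-m/2})$ lies in $\cL_m$ and has leading part $Q_g^s\otimes\Theta_{s,Q_g}(P_g^{(m)})$.

Suppose some $P_{\bOm}$ is nonzero, and let $m$ be the greatest length of a word occurring in any of them. The summands of \eqref{eq:shape} with a larger index cancel, because $T$ is linear in its second argument. Those with a smaller index lie in $\cL_{m-1}$. Taking leading parts and using $\gamma_m(s)\ne0$, we obtain
\begin{equation}\label{eq:lead}
\sum_{\bOm}Q_{\bOm}^s\otimes\Theta_{s,Q_{\bOm}}\bigl(P_{\bOm}^{(m)}\bigr)=0,\qquad Q_{\bOm}(\bt)=\bt^\top\bOm\bt.
\end{equation}
The space $\cR\otimes\bar\cR^{\otimes m}$ is a direct sum indexed by sequences of $m+1$ classes. By Proposition~\ref{prop:exact}, each matrix $\bOm$ and word $\xi_{\ba_1}\cdots\xi_{\ba_m}$ occurring in \eqref{eq:lead} contribute a nonzero tensor in a single summand. The first class determines $\bOm$, because $s$ is not an integer and distinct matrices are nonproportional. The remaining classes determine $\pm\ba_1,\dots,\pm\ba_m$ in turn, again by Proposition~\ref{prop:exact}. Different contributions therefore lie in different summands, and \eqref{eq:lead} is impossible.
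\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For each $\bmu$, let $H^{\bmu}$ be the signed measure $\sum_{g:\,\bmu_g=\bmu}c_gH_g$ translated by $-\bmu$.

Suppose \eqref{eq:crit} holds. Then $\sum c_g\hat\nu_g(s)P_g=0$ for each pair $(\bmu,\bOm)$. By \eqref{eq:mellin},
\[
\int(\bt^\top\mathbf x)_+^{2s}\,H^{\bmu}(d\mathbf x)=0\qquad\text{for all }\bt\ne\zero,\ s\in i\R\setminus\{0\}.
\]
The image of $H^{\bmu}$ under $\mathbf x\mapsto\bt^\top\mathbf x$ therefore vanishes on $(0,\infty)$ and, on using $-\bt$, on $(-\infty,0)$. It has no atom at zero, because a spherical vector without an atom at the origin gives no mass to a hyperplane through the origin. Hence the Fourier transform of each $H^{\bmu}$ is zero, and $\sum_gc_gH_g=0$.

Conversely, suppose $\sum_gc_gH_g=0$. Choose a $2\times p$ matrix $\bB$ of rank two with the following properties.
\begin{itemize}
\item It is injective on the set of locations.
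\item It is injective on the finite set consisting of $\zero$ and all vectors $\pm\bLam_g\bn_{FF'}$.
\item The matrices $\bB\bOm_g\bB^\top$ and $\bB\bOm_h\bB^\top$ are nonproportional whenever $\bOm_g\ne\bOm_h$.
\end{itemize}
Distinct normalized shapes are nonproportional. For the third property it suffices that the rows $\bt_1,\bt_2$ of $\bB$ satisfy $Q_g(\bt_1)Q_h(\bt_2)\ne Q_g(\bt_2)Q_h(\bt_1)$. Thus all the properties hold outside the zero set of a nonzero polynomial, and $\bB$ exists.

We have $\bB\bSig_g^{1/2}=(\bB\bSig_g\bB^\top)^{1/2}\mathbf O_g$, where $\mathbf O_g$ has orthonormal rows. So the image of $H_g$ under $\bB$ is $\mathrm{HTE}_2(\bB\bmu_g,\bB\bSig_g\bB^\top,\bB\bLam_g,C_g,\nu_g)$. Its flag polynomial is obtained from $P_g$ by the injective renaming $\xi_{\ba}\mapsto\xi_{\bB\ba}$. It is therefore enough to prove \eqref{eq:crit} when $p=2$ and any two of the $\bOm_g$ are equal or nonproportional.

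In that case, Proposition~\ref{prop:loc} gives $H^{\bmu}=0$ for each $\bmu$. By \eqref{eq:mellin}, the components with location $\bmu$ satisfy \eqref{eq:shape} with $d_g=c_g\hat\nu_g(s)$. Proposition~\ref{prop:shape} now yields
\[
\sum_{g:\,(\bmu_g,\bOm_g)=(\bmu,\bOm)}c_g\hat\nu_g(s)P_g=0\qquad\text{for all }s\in i\R\setminus\{0\}.
\]
The coefficient of each word in \eqref{eq:crit} is thus a finite signed measure whose transform vanishes, and so it is zero. \qed

\section{A Finite Mixture of HTH Distributions}\label{sec:hthmix}

For HTH components, the criterion involves only the products \eqref{eq:S}. The following theorem covers every pair $1\le q\le p$ considered by \citet{murray17}.

\begin{thm}\label{thm:hth}
Let $p\ge2$ and $q\ge1$, or let $p=q=1$. Let $f_g$ be the HTH density with parameters $(\bmu_g,\bSig_g,\bLam_g,\lambda_g,\omega_g)$, and put $\bOm_g=\bSig_g+\bLam_g\bLam_g^\top$, without normalization. For real $c_g$, we have $\sum_gc_gf_g=0$ if and only if, for every $(\bmu,\bOm,\lambda,\omega)$,
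\[
\sum_{g:\,(\bmu_g,\bOm_g,\lambda_g,\omega_g)=(\bmu,\bOm,\lambda,\omega)}c_g\,S_{\bLam_g}=0.
\]
\end{thm}

\begin{proof}
The case $p=q=1$ is proved in the appendix. For $p\ge2$, put $b=(\det\bOm)^{1/p}$. After normalization, the shape is $\bOm/b$, the skewness matrix is $\bLam/\sqrt b$, and $\nu$ is the law of $\sqrt{bW}|N|$. Thus $\hat\nu(s)=\E(bW)^s\,\E|N|^{2s}$, and the second factor never vanishes. The density of $bW$ is proportional to
\[
w^{\lambda-1}\exp\{-\omega w/(2b)-\omega b/(2w)\}.
\]
By Proposition~\ref{prop:gig}, the measures $\nu$ for distinct $(b,\lambda,\omega)$ are linearly independent. Condition \eqref{eq:crit} therefore splits into one equation $\sum c_gP_g=0$ for each $(\bmu,\bOm,\lambda,\omega)$. Within each equation, the common factor $\sqrt b$ only renames the symbols. The result follows from Section~\ref{sec:special}.
\end{proof}

\begin{cor}\label{cor:hth}
Fix $p$ and $q$ as in Theorem~\ref{thm:hth}, and identify skewness matrices that differ by a permutation of columns.
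\begin{enumerate}
\item[(i)] Let $\zero\in\mathcal A\subseteq\R^p$. Finite HTH mixtures whose skewness columns all lie in $\mathcal A$ are identifiable, with all their parameters, if and only if $\mathcal A\cap(-\mathcal A)=\{\zero\}$.
\item[(ii)] Let an HTH mixture have distinct quadruples $(\bmu_g,\bOm_g,\lambda_g,\omega_g)$. It has no other representation as a finite HTH mixture, with any number of components, if and only if no $\bLam_g$ has a zero column.
\end{enumerate}
\end{cor}

\begin{proof}
In both parts, necessity follows from \eqref{eq:reflect}. In (ii), the zero column is replaced by $\pm\ba$, with $\ba\ne\zero$ small enough that $\bSig_g-\ba\ba^\top$ is positive definite.

If $\mathcal A\cap(-\mathcal A)=\{\zero\}$, the polynomials $1+\chi_{\ba}$, $\ba\in\mathcal A\setminus\{\zero\}$, are algebraically independent. Their distinct products are then linearly independent, and (i) follows from Theorem~\ref{thm:hth}.

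For (ii), consider another representation. By the constant terms in Theorem~\ref{thm:hth}, it uses the same quadruples. The components with the $g$th quadruple satisfy
\[
\sum_h\pi^*_hS_{\bLam^*_h}=\pi_gS_{\bLam_g},\qquad \sum_h\pi_h^*=\pi_g.
\]
The part of degree $q$ of any $S_{\bLam}$ is zero or a monomial with coefficient $\pm1$, and for $\bLam_g$ it is nonzero. Since the weights are positive, every $S_{\bLam^*_h}$ must have that same part of degree $q$. So $\bLam_h^*$ has the columns of $\bLam_g$, up to signs and order. Let $n_{\ba}$ be the number of columns equal to $\pm\ba$. The polynomials
\[
\prod_{\pm\ba}(1+\chi_{\ba})^{k_{\ba}}(1-\chi_{\ba})^{n_{\ba}-k_{\ba}},\qquad 0\le k_{\ba}\le n_{\ba},
\]
are linearly independent, being multiples of products of Bernstein polynomials. Hence $S_{\bLam^*_h}=S_{\bLam_g}$ for every $h$.
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{Components with a Common Location and Shape}

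Distinctness cannot be dropped from Corollary~\ref{cor:hte}(ii). If a hyperplane through the origin cuts $C$ into two cones $C_1$ and $C_2$, the HTE law for $C$ is the mixture of those for $C_1$ and $C_2$, with weights $\alpha(C_j)/\alpha(C)$. Different cuts generally give different two-component representations. In \eqref{eq:flag}, the contributions of the common facet cancel because its two inner normals are opposite. Writing $\nu$ as a mixture gives further representations.

For HTH mixtures, it is not enough to exclude zero columns and pairs of components related as in \eqref{eq:reflect}. Let $p=q=2$, fix $(\bmu,\bOm,\lambda,\omega)$, and take small, pairwise linearly independent vectors $\ba,\bb,\bc$. Then
\[
\tfrac13\bigl(f_{[\ba,-\bb]}+f_{[\bb,-\bc]}+f_{[\bc,-\ba]}\bigr)=\tfrac13\bigl(f_{[-\ba,\bb]}+f_{[-\bb,\bc]}+f_{[-\bc,\ba]}\bigr),
\]
because both sides correspond to the polynomial $1-(\chi_{\ba}\chi_{\bb}+\chi_{\bb}\chi_{\bc}+\chi_{\bc}\chi_{\ba})/3$. All six skewness matrices are nonsingular.

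\subsection{The Role of the Dimension}

Theorem~\ref{thm:main} is false for $p=1$. Every uniform law on an interval is a univariate HTE distribution with $q=0$, and
\[
\tfrac12\,\mathrm U(-1,0)+\tfrac12\,\mathrm U(0,1)=\tfrac13\,\mathrm U(-1,-\tfrac13)+\tfrac23\,\mathrm U(-\tfrac13,1),
\]
although the four locations are distinct. Univariate results with an unknown symmetric component require further structure, such as a component law that is common to all groups \citep{bordes06,hunter07}.

\section{Conclusion}

All linear relations among HTE distributions were determined in dimension at least two, with no assumption on the radial laws beyond the absence of an atom at the centre. Every relation splits into relations among components with a common location and shape, and these are described by the flag polynomials. When the components differ in location or shape, the mixing proportions and component distributions are identifiable, and hence so are the membership probabilities used for clustering. For HTH mixtures, the unrestricted identifiability statement of \citet{murray17} was replaced by an exact criterion for all $1\le q\le p$.

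The proofs use the invariance of the truncation region under dilations. They do not cover truncation at a nonzero threshold. That case, and the estimation of these mixtures when the radial laws are unknown, are left for future work.

\appendix
\section{Univariate HTH Mixtures}

We prove Theorem~\ref{thm:hth} for $p=q=1$. Put $\delta=\Lambda/\sqrt\Sigma$, $a=\omega\Omega$ and $\beta=\omega^2/4$. The pair $(a,\beta)$ determines $(\Omega,\omega)$ and, for given $\Omega$, the map $\Lambda\mapsto\delta$ is odd and injective. The variable $\zeta=1/(2\Omega W)$ has density $h(z)\propto z^{-\lambda-1}e^{-az-\beta/(az)}$. Conditioning on $W$ and using $\Phi(\delta y)=1/2+y\int_0^\delta\phi(vy)\,dv$ gives
\begin{equation}\label{eq:uni}
f(\mu+x)=\frac1{\sqrt\pi}\,\E\bigl(\zeta^{1/2}e^{-\zeta x^2}\bigr)+\frac{2x}\pi\int_0^\delta\E\bigl(\zeta e^{-\zeta x^2(1+v^2)}\bigr)dv.
\end{equation}
The first summand does not depend on $\delta$, and the second is odd in $\delta$. Since $S_\Lambda=1+\chi_\Lambda$, the condition of the theorem is sufficient. For necessity, suppose $\sum_gc_gf_g=0$.

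\paragraph{Locations.}
The function $\E(\zeta^ke^{-\zeta y})$ is a constant multiple of
\[
(a+y)^{(\lambda-k)/2}K_{\lambda-k}\bigl(2\sqrt{\beta(a+y)/a}\bigr),
\]
where $K$ denotes the modified Bessel function of the third kind. It is holomorphic off $(-\infty,-a]$. It grows at most polynomially there as $|y|\to\infty$, because the square root has positive real part. By \eqref{eq:uni}, $f$ extends holomorphically to the complement of two disjoint vertical half-lines in $\{\operatorname{Re}x=\mu\}$, with polynomial growth at infinity.

The relation persists on the complement of all these half-lines, which is connected. Components with other locations are holomorphic across $\{\operatorname{Re}x=\mu\}$, so $\sum_{g:\,\mu_g=\mu}c_gf_g$ is entire. It has polynomial growth and is integrable on $\R$, and hence is zero. We may thus assume that all locations are zero.

\paragraph{Even part.}
Uniqueness of the Laplace transform in $x^2$ gives $\sum_gc_gh_g=0$. By Proposition~\ref{prop:gig}, the $c_g$ sum to zero for each $(\Omega,\lambda,\omega)$. This is the constant term of the required identity.

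\paragraph{Odd part.}
For $\delta>0$, the integral in \eqref{eq:uni} is the Laplace transform in $x^2$ of
\[
z\longmapsto\int_0^\delta\frac{z}{(1+v^2)^2}\,h\Bigl(\frac z{1+v^2}\Bigr)dv.
\]
The substitution $y=a/(1+v^2)$ shows that this is a positive multiple of
\[
O(z)=\int_\sigma^a(zy)^{-\lambda}e^{-zy-\beta/(zy)}\frac{dy}{\sqrt{y(a-y)}},\qquad\sigma=\frac a{1+\delta^2}.
\]
It remains to show that the functions $O_k$ for distinct $(\sigma_k,a_k,\lambda_k,\beta_k)$ are linearly independent. Suppose $\sum_kd_kO_k=0$, with all $d_k$ real and nonzero. Let $\sigma=\min_k\sigma_k$ and $a=\min\{a_k:\sigma_k=\sigma\}$, and let $\mathcal J=\{k:(\sigma_k,a_k)=(\sigma,a)\}$. By Proposition~\ref{prop:gig} and its proof,
\[
\sum_{k\in\mathcal J}d_kz^{-\lambda_k}e^{-\beta_k/z}\sim cz^{-\rho}\qquad(z\to\infty)
\]
for some $c\ne0$ and $\rho\in\R$. Choose a real $\tau$ such that all $\lambda_k+\tau>1$ and $\rho+\tau=r+1/2$ for a positive integer $r$. The function $z^{-\lambda_k-\tau}e^{-\beta_k/z}$ is the Laplace transform of
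\[
j_k(u)=\sum_{n\ge0}\frac{(-\beta_k)^n\,u_+^{\lambda_k+\tau+n-1}}{n!\,\Gamma(\lambda_k+\tau+n)}.
\]
Hence $z^{-\tau}O_k(z)$ is the Laplace transform of the continuous function
\[
A_k(x)=\int_{\sigma_k}^{a_k}j_k(x/y-1)\,y^{\tau-3/2}(a_k-y)^{-1/2}\,dy,
\]
and $\sum_kd_kA_k=0$. The function $A_k$ vanishes for $x\le\sigma_k$. It is real analytic on $(\sigma_k,a_k)$, as the substitution $y=\sigma_k+(x-\sigma_k)v$ shows.

Just to the right of $\sigma$, only the indices with $\sigma_k=\sigma$ contribute. By analyticity, their sum vanishes throughout $(\sigma,a)$. Those among them with $a_k>a$ are analytic at $a$. Therefore every derivative of $A=\sum_{k\in\mathcal J}d_kA_k$ stays bounded as $x\uparrow a$.

On the other hand, $j=\sum_{k\in\mathcal J}d_kj_k$ has a convergent expansion in increasing real powers of $u$, beginning with $cu^{r-1/2}/\Gamma(r+1/2)$. So $j,\dots,j^{(r-1)}$ vanish at zero, and $j^{(r)}(u)\sim c(\pi u)^{-1/2}$ as $u\downarrow0$. For $\sigma<x<a$, it follows that
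\[
A^{(r)}(x)=\int_\sigma^xj^{(r)}(x/y-1)\,y^{\tau-r-3/2}(a-y)^{-1/2}\,dy.
\]
Fix a small $\varepsilon>0$. As $x\uparrow a$, the integral over $(\sigma,a-\varepsilon)$ stays bounded. On $(a-\varepsilon,x)$ the integrand has constant sign, and the modulus of its integral is at least a positive constant times
\[
\int_{a-\varepsilon}^x(x-y)^{-1/2}(a-y)^{-1/2}\,dy\ \ge\ \log\frac{\varepsilon}{a-x}\ \longrightarrow\ \infty.
\]
This contradiction completes the proof. \qed

\end{document}
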